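# The price of one-step least squares in the varying coefficient model via Laguerre series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhaddou, Chokri and Pinschenat (2026) estimate the $r$ functional coefficients of a varying coefficient model by one least squares fit, with an integer truncation level for each coefficient. We determine how close such a fit can come to the minimax risk as $n\to\infty$ with $r$ fixed. We assume independent Gaussian errors, bounded covariates independent of the effect modifier, and a design density bounded below by a multiple of $(1+t)^{-2}$. The coefficients lie in Laguerre-Sobolev balls with a common regularity $\gamma>1/2$, and at most $\sqrt n/\log n$ terms are fitted for each.

For the vector of coefficients, consider the ratio of the best tuned risk to the minimax risk. Its supremum, over all radii and all designs with condition number at most $\kappa$, has the exact order $\min\{\kappa,r^{2\gamma/(2\gamma+1)}\}^{1/(2\gamma+1)}$. The lower bound covers every data-driven choice of levels, as well as diagonal quadratic penalties that increase with the frequency. For a single coefficient, random levels come within a factor $2$ of the minimax risk for all $r$ and $\kappa$. The best nonrandom levels can lose a factor of order $(r/\log r)^{1/(2\gamma+1)}$ when $\kappa$ is unrestricted, and this is sharp up to the logarithm if $\gamma\ge1$.

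**AMS Subject Classification:** 62G05, 62G08, 62G20, 62C20

## 1 Introduction

Suppose that we observe $(t_i,\mathbf x_i,y_i)$ with

$$y_i=\sum_{l=1}^r\beta_l(t_i)x_{li}+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The effect modifier $t$ has density $h$ on $(0,\infty)$, the $\mathbf x_i$ are copies of a vector $\mathbf X$ with $W=\mathbb E\,\mathbf X\mathbf X^T$, and $\boldsymbol\beta=(\beta_1,\dots,\beta_r)^T$ is unknown. This is the varying coefficient model of Hastie and Tibshirani (1993). Its coefficients are often estimated together, by minimizing one criterion with a tuning parameter for each. Examples are the smoothing splines of Hoover et al. (1998) and the polynomial splines of Huang, Wu and Zhou (2004).

Benhaddou, Chokri and Pinschenat (2026), henceforth BCP, expand $\beta_l$ in $M_l$ Laguerre functions and apply least squares. They state that suitable levels $M_1,\dots,M_r$ make the vector estimator minimax up to an unspecified constant. They leave the optimality of individual components in doubt when the regularities differ. They recommend cross validation, and they argue that integer tuning parameters are an advantage over real ones.

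We ask how far this procedure can be improved by tuning. The difficulty is that $M_l$ has two tasks: it smooths $\beta_l$, and it decides how far the other coefficients are adjusted for $X_l$. The tasks conflict even when all regularities equal $\gamma$. Put

$$p=\frac1{2\gamma+1},\qquad q=\frac{2\gamma}{2\gamma+1}.$$

Under the assumptions of Section 2, we show that the conflict multiplies the risk for the vector by a factor of exact worst-case order $\min(\kappa,r^q)^p$, where $\kappa$ bounds the condition number of $W$. Cross validation cannot remove this factor, and neither can real-valued diagonal penalties that increase with the frequency. For a single coefficient the factor is at most $2$ if the levels may be random. With nonrandom levels and unrestricted $\kappa$, its worst-case order is $r^p$ up to a logarithm, for $\gamma\ge1$.

Section 2 defines the estimators. Sections 3 and 4 give upper bounds for one coefficient and for the vector. Section 5 gives the lower bounds and compares them with earlier work. The proofs are in Section 6.

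## 2 Estimation Algorithm

Let $\phi_k$, $k\ge0$, be the Laguerre functions. As in BCP, we use the basis $\tilde\phi_k=\phi_k/\sqrt h$, which is orthonormal for the norm $\|\cdot\|_h$ of $L^2(h)$. We write

$$\boldsymbol\beta=\sum_{k\ge0}\theta_k\tilde\phi_k,\qquad\theta_k=(\theta_{1k},\dots,\theta_{rk})^T.$$

**Assumption A.1.** The $\varepsilon_i$ are i.i.d. standard normal and independent of the design.

**Assumption A.2.** The pairs $(t_i,\mathbf x_i)$ are i.i.d., and $\mathbf X$ is bounded and independent of $t$.

**Assumption A.3.** The matrix $W$ is positive definite.

**Assumption A.4.** For some $m_o>0$, $h(t)\ge m_o(1+t)^{-2}$ for all $t>0$.

**Assumption A.5.** For some $\gamma>1/2$ and $A_1,\dots,A_r>0$, the vector $\boldsymbol\beta$ belongs to

$$\mathbf B=\Big\{\boldsymbol\beta:\ \sum_k(k\vee1)^{2\gamma}\theta_{lk}^2\le A_l,\quad l=1,\dots,r\Big\}.$$

**Remark 1.** BCP require $h$ to be bounded away from zero, which no density on $(0,\infty)$ is. Assumption A.4 replaces that condition. They also require the error covariance to satisfy $\lambda_{\min}(\Sigma_n)\ge c_1n^{1-\alpha}$ with $\alpha\le1$. Since $\lambda_{\min}(\Sigma_n)\le\operatorname{Var}\varepsilon_1$, a fixed stationary sequence must have $\alpha=1$. We treat the independent case.

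Let $\bar M=\lfloor\sqrt n/\log n\rfloor$, and let $\Phi$ have rows $Z_i^T=(x_{li}\tilde\phi_k(t_i))_{l\le r,\,k<\bar M}$. Take weights $\lambda_{lk}\in[0,\infty]$ that are nondecreasing in $k$. The *one-step estimator* $\hat{\boldsymbol\beta}_\lambda$ has the coefficients that minimize

$$\frac1n\|\mathbf Y-\Phi\vartheta\|^2+\sum_{l,k}\lambda_{lk}\vartheta_{lk}^2,\qquad\text{with }\infty\cdot0=0.\tag{2}$$

The estimator $\hat{\boldsymbol\beta}_M$ of BCP, with $M\in\{0,\dots,\bar M\}^r$, corresponds to $\lambda_{lk}=0$ for $k<M_l$ and $\lambda_{lk}=\infty$ otherwise. The choice $\lambda_{lk}=\lambda_lk^{2\gamma}$ is the series analogue of a smoothing spline.

Put $\hat G=\Phi^T\Phi/n$. Its mean $G$ is block diagonal, with one copy of $W$ for each $k$. We set the estimators to zero outside the event

$$\Omega_n=\{\|\hat G-G\|\le\delta_n\},\qquad\delta_n=(\log n)^{-1/4}.$$

This event has probability $1-o(1/n)$, and the lower bounds do not depend on the convention.

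The target is $L\boldsymbol\beta$, where $L=I$ for the vector and $L=e_l^T$ for one coefficient. The loss is the squared $\|\cdot\|_h$ distance. Let $\mathcal R_n$ be the minimax risk over $\mathbf B$. Restricting the infimum in its definition gives three more risks:

- $\mathcal R_n^{\rm fix}$, for $L\hat{\boldsymbol\beta}_M$ with nonrandom $M$;
- $\mathcal R_n^{\rm ran}$, for $L\hat{\boldsymbol\beta}_M$ with $M$ random and independent of the data;
- $\mathcal R_n^{\rm all}$, for $L\hat{\boldsymbol\beta}_\lambda$ with $\lambda$ any function of the data and of independent randomization.

The last class includes cross validation. All three may use $W$, $\gamma$, $\sigma$ and the radii. Clearly $\mathcal R_n\le\mathcal R_n^{\rm all}\le\mathcal R_n^{\rm ran}\le\mathcal R_n^{\rm fix}$.

The *price* of a class is

$$\sup\ \limsup_{n\to\infty}\ \mathcal R_n^\bullet/\mathcal R_n,$$

where the supremum runs over the law of $\mathbf X$ and the radii. For a single coefficient we denote it by $\mathcal P_1^\bullet(r)$. For the vector, with the condition number of $W$ restricted to at most $\kappa\in[1,\infty]$, we denote it by $\mathcal P^\bullet(r,\kappa)$.

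Throughout, $c$ and $C$ are positive constants depending only on $\gamma$, whereas $o(\cdot)$ and $O(\cdot)$ may depend on the whole model. We write

$$N=(n/\sigma^2)^p,\qquad\psi_n=(\sigma^2/n)^q=N^{-2\gamma}=\sigma^2N/n,\qquad\Gamma=W^{-1}.$$

For a diagonal matrix $D\succeq0$, put

$$V_D(u)=\min\big\{\|(L-H)\Gamma^{1/2}\|_F^2:\ H^TH\preceq u^{2\gamma}D\big\},\qquad J_D=\int_0^\infty V_D(u)\,du.$$

Our benchmark is a matrix form of the theorem of Pinsker (1980), proved by his method.

**Lemma 1.** *Under A.1–A.5,*

$$\lim_{n\to\infty}\frac{\mathcal R_n}{\psi_n}=\inf_{D\succ0\ \mathrm{diagonal}}\Big\{J_D+\sum_lA_lD_{ll}\Big\}\in(0,\infty).\tag{3}$$

## 3 Estimation of a Single Functional Coefficient and Asymptotic Analysis

At frequency $k$, the estimator $\hat{\boldsymbol\beta}_M$ regresses on the covariates in $S_k=\{l:M_l>k\}$. Choosing $M$ therefore amounts to choosing a decreasing sequence of subsets of $[r]=\{1,\dots,r\}$. We draw these subsets from determinantal laws and couple them so that they are nested.

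**Theorem 1.** *Under A.1–A.5,*

$$\mathcal P_1^{\rm ran}(r)\le2\quad\text{for every }r.$$

*If $\gamma\ge1$, then also $\mathcal P_1^{\rm fix}(r)\le Cr^p$.*

**Remark 2.** The levels in this theorem and the next depend on $W$, $\gamma$, $\sigma$ and the radii. These are existence results and do not give an adaptive rule.

## 4 Estimation of the Vector of Functional Coefficients and Asymptotic Analysis

The levels in Theorem 1 depend on which coefficient is the target. For the vector, one choice must serve all $r$ targets.

**Theorem 2.** *Under A.1–A.5,*

$$\mathcal P^{\rm fix}(r,\kappa)\le4\kappa^p,\qquad\mathcal P^{\rm ran}(r,\infty)\le Cr^{pq}.$$

*If $\gamma\ge1$, then also $\mathcal P^{\rm fix}(r,\infty)\le Cr^{p+pq}$.*

## 5 Lower Bounds for One-Step Estimation

The first bound applies even to an oracle that tunes with knowledge of the data and of $\boldsymbol\beta$.

**Theorem 3.** *Let $\gamma>1/2$, $r\ge2$ and $1\le K\le(r-1)^q$, and let $L=I$. There are a model satisfying A.1–A.5, with condition number at most $9K$, and a sequence $\boldsymbol\beta^{(n)}\in\mathbf B$ such that, with probability tending to one under $\boldsymbol\beta^{(n)}$,*

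$$\inf_\lambda\|\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta^{(n)}\|_h^2\ge\frac{K^p}{600}\,\mathcal R_n.$$

Take $K=\min\{\kappa/9,(r-1)^q\}$ if $\kappa\ge9$. If $\kappa<9$, use that every price is at least one. Together with Theorem 2, this gives our main result.

**Corollary.** *Under A.1–A.5, for all $r\ge2$ and $\kappa\in[1,\infty]$,*

$$c\min(\kappa,r^q)^p\le\mathcal P^{\rm all}(r,\kappa)\le\mathcal P^{\rm ran}(r,\kappa)\le C\min(\kappa,r^q)^p.$$

*If $\kappa\le r^q$, then $\mathcal P^{\rm fix}(r,\kappa)$ has the same order.*

On ill-conditioned designs, nonrandom levels can do much worse.

**Theorem 4.** *Under A.1–A.5, for all $r\ge2$,*

$$\min\big\{\mathcal P_1^{\rm fix}(r),\ \mathcal P^{\rm fix}(r,\infty)\big\}\ge c\,(r/\log r)^p.$$

**Remark 3.** Let $\gamma=1$ and leave $\kappa$ unrestricted. The best tuning then has price of order $r^{2/9}$ for the vector and at most $2$ for one coefficient. Nonrandom levels have price $r^{1/3}$, up to a logarithm, for one coefficient.

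**Remark 4.** One exponent remains open. For $\gamma\ge1$, we only locate $\mathcal P^{\rm fix}(r,\infty)$ between the orders $(r/\log r)^p$ and $r^{p+pq}$.

Fan and Zhang (1999) showed that one-step local polynomial fitting can miss the optimal rate for a coefficient smoother than the others, and they proposed a two-step remedy. The loss in Theorem 3 occurs with equal regularities and concerns the whole vector. Their idea does remove it in our example: it suffices to fit with a large common level and truncate each coefficient afterwards.

Klopp and Pensky (2015) obtained nonasymptotic minimax bounds for sparse varying coefficient models with many covariates. Their bounds depend on eigenvalues of the design. Here the comparison is with the minimax risk of each individual design, and the upper bounds in $r$ hold for every nonsingular $W$.

Donoho, Liu and MacGibbon (1990) proved that truncation is minimax up to an absolute constant over orthosymmetric, quadratically convex sets in white noise. Javanmard and Zhang (2012) obtained a logarithmic factor for symmetric polytopes by allowing arbitrary orthogonal projections. In model (1) the errors at each frequency are correlated, and only nested sets of covariates are available. Theorem 3 shows that a power of $r$ is then unavoidable.

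The mean formula in Lemma 4 below is due to Mutný, Dereziński and Krause (2020). Dereziński and Warmuth (2018) computed second moments for least squares on volume-sampled observations, and showed that random subsets beat deterministic ones in that problem. Our second moment bound is of the same kind. The monotone coupling comes from Lyons (2003), and Shah and Urschel (2026) used it to construct nested pivot sets in Gaussian elimination.

## 6 Proofs

For $S\subseteq[r]$, let $\Gamma_S$ be $(W_{SS})^{-1}$ padded with zeros, and put

$$B_S=I-\Gamma_SW,\qquad v(S)=\operatorname{tr}(L\Gamma_SL^T).$$

The matrix $\Gamma_SW$ is the $W$-orthogonal projection onto the vectors supported in $S$. Hence $B_S$ annihilates these vectors and $B_S^TWB_S=WB_S$. Also, $\Gamma_S\preceq\Gamma_{S'}\preceq\Gamma$ whenever $S\subseteq S'$.

Every $W\succ0$ arises from a compactly supported density: take $\mathbf X=W^{1/2}\xi$ with $\xi$ uniform on $[-\sqrt3,\sqrt3]^r$.

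**Lemma 2.** *We have $\mathbb P(\Omega_n^c)=o(1/n)$. For each fixed $C_0$, uniformly over $\boldsymbol\beta\in\mathbf B$ and nonrandom $M$ with $\sum_l\sum_{k\ge M_l}\theta_{lk}^2\le C_0\psi_n$,*

$$\mathbb E\|L(\hat{\boldsymbol\beta}_M-\boldsymbol\beta)\|_h^2=(1+o(1))\sum_{k\ge0}\Big[\frac{\sigma^2}nv(S_k)+\|LB_{S_k}\theta_k\|^2\Big]+o(\psi_n).\tag{4}$$

**Proof.** Let $f=\sum_{k<\bar M}a_k\phi_k$ with $\|a\|=1$. Since $|\phi_k|\le1$, we have $f^2\le\bar M$. The recurrences

$$t\phi_k=-(k+1)\phi_{k+1}+(2k+1)\phi_k-k\phi_{k-1},\qquad t\phi_k'=k\phi_k-k\phi_{k-1}-t\phi_k/2$$

give $\|tf\|_2+\|tf'\|_2\le C\bar M$. Therefore $t^2f(t)^2\le2\|tf\|_2\|(tf)'\|_2\le C\bar M^2$. Maximizing over $a$ yields

$$\sum_{k<\bar M}\phi_k(t)^2\le C\bar M^2(1+t)^{-2}.$$

By A.2 and A.4, $\|Z_i\|^2\le K_n=O(\bar M^2)$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\mathbb P(\Omega_n^c)\le2r\bar M\exp\Big(-\frac{n\delta_n^2}{2K_n(\|G\|+\delta_n/3)}\Big)=o(1/n).$$

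The loss is bounded on $\Omega_n^c$, so this event contributes $o(\psi_n)$.

Define

$$\eta=\frac\sigma n\sum_iZ_i\varepsilon_i,\qquad\zeta=\frac1n\sum_iZ_i\,\mathbf x_i^T\sum_{k\ge\bar M}\theta_k\tilde\phi_k(t_i).$$

Given the design, $\eta\sim\mathcal N(0,\sigma^2\hat G/n)$. The summands of $\zeta$ are centered, by A.2 and orthogonality. Since $N=o(\bar M)$, we get $\mathbb E\|\zeta\|^2=O(\bar M^{2-2\gamma}/n)=o(\psi_n)$.

Let $\hat G_M^+$ and $G_M^+$ be the padded inverses of the principal submatrices of $\hat G$ and $G$ on the fitted indices. Let $\theta^o$ be the omitted part of $(\theta_k)_{k<\bar M}$. On $\Omega_n$, the error in the first $\bar M$ frequencies is

$$-(I-\hat G_M^+\hat G)\theta^o+\hat G_M^+\zeta+\hat G_M^+\eta.\tag{5}$$

The first term differs from $(-B_{S_k}\theta_k)_k$ by $O(\delta_n\|\theta^o\|)=o(\psi_n^{1/2})$. The second has mean square $o(\psi_n)$ on $\Omega_n$. The third is conditionally centered, with covariance $\sigma^2\hat G_M^+/n$. This covariance lies between $(1\pm O(\delta_n))\sigma^2G_M^+/n$, and $G_M^+$ has diagonal blocks $\Gamma_{S_k}$. For $k\ge\bar M$ the error is $-\theta_k=-B_\emptyset\theta_k$. This proves (4). ∎

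**Proof of Lemma 1.** For the upper bound, fix $D\succ0$ and let $H(u)$ attain $V_D(u)$. Compute $\hat\theta$ with all levels equal to $\bar M$, and estimate $L\theta_k$ by $(L-H(k/N))\hat\theta_k$. By (5) with $\theta^o=0$, the risk is at most

$$(1+o(1))\sum_k\Big[\frac{\sigma^2}nV_D(k/N)+(k/N)^{2\gamma}\theta_k^TD\theta_k\Big]+o(\psi_n).$$

The function $V_D$ is bounded, nonincreasing and eventually zero. So this is at most $\psi_n(J_D+\sum_lA_lD_{ll}+o(1))$, with $J_D<\infty$.

For the lower bound, define on matrices $\Pi\succeq0$ the concave function

$$F(\Pi)=\min_H\big\{\|(L-H)\Gamma^{1/2}\|_F^2+\operatorname{tr}H\Pi H^T\big\}=\operatorname{tr}L\Pi^{1/2}(I+\Pi^{1/2}W\Pi^{1/2})^{-1}\Pi^{1/2}L^T.\tag{6}$$

Both expressions are the Bayes risk for $L\theta$ when $\theta\sim\mathcal N(0,\Pi)$ is observed in $\mathcal N(0,\Gamma)$ noise.

Let $\Pi(u)\succeq0$ be a step function with compact support in $(0,\infty)$, such that $\int u^{2\gamma}\Pi_{ll}(u)\,du<A_l$ for all $l$. Draw the $\theta_k$ independently from $\mathcal N(0,\sigma^2\Pi(k/N)/n)$. The posterior covariance is $(\sigma^2/n)P(I+P\hat GP)^{-1}P$, where $P$ has diagonal blocks $\Pi(k/N)^{1/2}$. On $\Omega_n$ we have $\hat G\preceq(1+o(1))G$, so the Bayes risk is at least $(1-o(1))\psi_n\int F(\Pi(u))\,du$.

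The sum $\sum_kk^{2\gamma}\theta_{lk}^2$ has mean tending to $\int u^{2\gamma}\Pi_{ll}$ and variance $O(1/N)$. Thus the prior mass outside $\mathbf B$ tends to zero. Elements of $\mathbf B$ in the support of the prior have norm $O(\psi_n^{1/2})$, so estimators may be projected onto a ball of such a radius. Since $\mathbb E\|\theta\|^4=O(\psi_n^2)$, Cauchy–Schwarz shows that the complement of $\mathbf B$ contributes $o(\psi_n)$. Consequently

$$\liminf\mathcal R_n/\psi_n\ge\mathcal V:=\sup_\Pi\int F(\Pi(u))\,du>0.$$

By concavity and $F(0)=0$, the supremum is unchanged if the constraints are made non-strict. It is finite by the upper bound, and $\Pi=0$ is strictly feasible. Lagrange duality therefore gives a diagonal $D\succeq0$ with

$$\mathcal V=\sum_lA_lD_{ll}+\sup_\Pi\int\big[F(\Pi(u))-u^{2\gamma}\operatorname{tr}D\Pi(u)\big]du,$$

where the integral constraints on $\Pi$ are dropped.

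The minimum in (6) may be restricted to the compact convex set $\|(L-H)\Gamma^{1/2}\|_F\le\|L\Gamma^{1/2}\|_F$. The minimax theorem then gives

$$\sup_{\Pi\succeq0}\big[F(\Pi)-u^{2\gamma}\operatorname{tr}D\Pi\big]=V_D(u).$$

On each interval of a partition, use a nearly optimal $\Pi$ for the right endpoint. Refining and extending the partition gives $\mathcal V\ge\sum_lA_lD_{ll}+J_D$. Finally $J_{D+\epsilon I}\le J_D$, so this is at least the infimum in (3). ∎

All our upper bounds use the next lemma.

**Lemma 3.** *Let $a,b>0$. Suppose that for every diagonal $D\succ0$ there are laws $P_u$ on the subsets of $[r]$, stochastically decreasing in $u>0$, such that*

$$\int_0^\infty\mathbb E_uv(S)\,du\le aJ_D,\qquad\mathbb E_u\|LB_S\theta\|^2\le b\,u^{2\gamma}\theta^TD\theta\quad\text{for all }u,\theta.\tag{7}$$

*Then $\limsup\mathcal R_n^{\rm ran}/\mathcal R_n\le a^qb^p$. If the $P_u$ are point masses, the same bound holds for $\mathcal R_n^{\rm fix}$.*

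**Proof.** Replace $P_u$ by $P_{u/s}$ with $s=(b/a)^p$. Both constants in (7) become $g=a^qb^p$. Next set $S=\emptyset$ for $u$ so large that $L^TL\preceq gu^{2\gamma}D$, and set $S=[r]$ for $0\le u<\epsilon$. Monotonicity and the second inequality persist, and the integral grows by at most $\epsilon v([r])$.

Stochastically ordered laws admit a nested coupling (Strassen, 1965). Gluing consecutive couplings gives $S_0\supseteq S_1\supseteq\cdots$ with $S_k\sim P_{k/N}$. Put $M_l=\#\{k:l\in S_k\}$. Then $\epsilon N\le M_l=O(N)$, so Lemma 2 applies conditionally on $M$, uniformly over $\mathbf B$. Averaging (4) bounds the risk by

$$\psi_n\Big[g\Big(J_D+\sum_lA_lD_{ll}\Big)+\epsilon v([r])+o(1)\Big].$$

Let $\epsilon\to0$, minimize over $D$, and apply Lemma 1. ∎

The substitution

$$(\theta,W,L)\mapsto(D^{1/2}\theta,\ D^{-1/2}WD^{-1/2},\ LD^{-1/2})$$

preserves $v(S)$ and $LB_S\theta$, and turns $V_D$ into $V_I$. For bounds that do not involve $\kappa$, it therefore suffices to verify (7) with $D=I$, for arbitrary $W\succ0$ and $L\ne0$. In that case we write $V$ and $J$.

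For $\tau\ge0$, define the determinantal law

$$\mu_\tau(S)=\frac{\tau^{|S|}\det W_{SS}}{\det(I+\tau W)},\qquad R_\tau=(I+\tau W)^{-1}.$$

Its marginal kernel is $I-R_\tau$, which increases with $\tau$. Determinantal laws with kernels $0\preceq Q_1\preceq Q_2\preceq I$ are stochastically ordered (Lyons, 2014, Theorem 2.9). Hence $\mu_\tau$ is stochastically increasing in $\tau$.

**Lemma 4.** *Let $S\sim\mu_\tau$ with $\tau>0$. Then $\mathbb E\Gamma_S=\tau R_\tau$, and for all vectors $z,\theta$,*

$$\mathbb E(z^TB_S\theta)^2\le(z^TR_\tau z)\,\|\theta\|^2.\tag{8}$$

*If a matrix $\Delta$ has $r_0$ rows and $\nu=\|\Delta\Gamma^{1/2}\|_F^2$, then*

$$\mathbb E\|\Delta B_S\theta\|^2\le\min\Big\{\frac\nu\tau,\ 2\|\Delta\|\sqrt{\frac\nu\tau}\Big\}\|\theta\|^2,\qquad\mathbb E\|\Delta\Gamma_S^{1/2}\|_F^4\le r_0\tau\|\Delta\|^2\nu.\tag{9}$$

**Proof.** Write $R=R_\tau$. Apply the identity $\sum_S\tau^{|S|}\det X_{SS}=\det(I+\tau X)$ to $X=W+sYY^T$, where $Y$ has two columns. This gives

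$$\mathbb E\det(I_2+sY^T\Gamma_SY)=\det(I_2+s\tau Y^TRY).$$

The coefficient of $s$ yields $\mathbb E\Gamma_S=\tau R$, and so $\mathbb EB_S=R$. Now take $Y=(z,y)$ with $y=W\theta$. The coefficient of $s^2$, together with $\Gamma_S\preceq\Gamma$, gives

$$\begin{aligned}\operatorname{Var}(z^T\Gamma_Sy)&=\mathbb E\big[(z^T\Gamma_Sz)(y^T\Gamma_Sy)\big]-\tau^2(z^TRz)(y^TRy)\\&\le\tau(z^TRz)\,y^T(\Gamma-\tau R)y=(z^TRz)\,\theta^T(I-R)\theta.\end{aligned}$$

The left side is also the variance of $z^TB_S\theta$. Its squared mean is $(z^TR\theta)^2\le(z^TRz)(\theta^TR\theta)$. Adding the two bounds proves (8).

For (9), multiply $\Delta$ on the left by an orthogonal matrix so that $\Delta\Gamma\Delta^T$ is diagonal with decreasing entries. By (8), each of the first $i$ rows contributes at most $\|\Delta\|^2\|\theta\|^2$. The remaining rows form a matrix $\Delta'$ with $\|\Delta'\Gamma^{1/2}\|^2\le\nu/(i+1)$. Moreover,

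$$\mathbb E\|W^{1/2}B_S\theta\|^2=\theta^TWR\theta\le\|\theta\|^2/\tau.$$

It follows that

$$\mathbb E\|\Delta B_S\theta\|^2\le\Big(i\|\Delta\|^2+\frac\nu{(i+1)\tau}\Big)\|\theta\|^2.$$

Taking $i=0$ or $i=\lfloor\sqrt{\nu/\tau}/\|\Delta\|\rfloor$ proves the first bound. For the second, $\|\Delta\Gamma_S^{1/2}\|_F^2$ is at most $\nu$ and has mean $\tau\operatorname{tr}\Delta R\Delta^T\le r_0\tau\|\Delta\|^2$. ∎

**Lemma 5.** *Let $D=I$, and let $L$ have $r_0$ rows. Then (7) can be met with $a=Cr_0^p$ and $b=C$. If $\gamma\ge1$, it can be met by point masses with $a=Cr^{1/(2\gamma)}r_0^p$ and $b=1$.*

**Proof.** Put $\delta=\min(1,2\gamma-1)/2$. For $j\in\mathbb Z$, define

$$w_j=\sum_{i\in\mathbb Z}2^{-\delta|i-j|}\,2^iV(2^i),\qquad\tau_j=2^{-(2\gamma+1)j}w_j.$$

Then

$$V(2^j)\le2^{-j}w_j,\qquad w_i\le2^{\delta|i-j|}w_j,\qquad\sum_jw_j\le CJ,$$

where the last bound uses the monotonicity of $V$. In particular, $\tau_j$ decreases from $\infty$ to $0$. Couple sets $S^j\sim\mu_{\tau_j}$ so that they decrease in $j$.

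Let $H_i$ attain $V(2^i)$, and put $\Delta_i=H_{i+1}-H_i$. We have $H_i\to0$ as $i\to-\infty$ and $H_i=L$ for large $i$. Thus $L=\sum_i\Delta_i$, with

$$\|\Delta_i\|^2\le C2^{2\gamma i},\qquad\nu_i:=\|\Delta_i\Gamma^{1/2}\|_F^2\le4\cdot2^{-i}w_i.$$

*Bias.* These bounds imply

$$\nu_i/\tau_j\le C2^{2\gamma j}2^{-(1-\delta)(i-j)}\quad(i\ge j),$$

$$\|\Delta_i\|\sqrt{\nu_i/\tau_j}\le C2^{2\gamma j}2^{-(2\gamma-1-\delta)(j-i)/2}\quad(i<j).$$

By (9), $\mathbb E\|\Delta_iB_{S^j}\theta\|^2\le C2^{2\gamma j-\delta|i-j|/2}\|\theta\|^2$ for all $i$. Minkowski's inequality gives

$$\mathbb E\|LB_{S^j}\theta\|^2\le C2^{2\gamma j}\|\theta\|^2.\tag{10}$$

*Variance.* Choose the integer $k$ with $2^k\le r_0^p<2^{k+1}$, and write

$$L=(L-H_{j-k})+\sum_{s\ge1}\Delta_{j-k-s}.$$

For every $S$, the first term satisfies $\|(L-H_{j-k})\Gamma_S^{1/2}\|_F^2\le2^{k-j}w_{j-k}$. For $i=j-k-s$,

$$\nu_i\le C2^{k-j}2^{(1+\delta)s}w_{j-k},\qquad r_0\tau_j\|\Delta_i\|^2\le C2^{k-j}2^{-2\gamma s}w_j.$$

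By (9), $\mathbb E\|\Delta_i\Gamma_{S^j}^{1/2}\|_F^4\le C4^{k-j}2^{-\delta s}w_jw_{j-k}$. Minkowski's inequality in $L^4$ now gives $(\mathbb Ev(S^j)^2)^{1/2}\le C2^{k-j}(w_j+w_{j-k})$. Hence

$$\sum_j2^j\big(\mathbb Ev(S^j)^2\big)^{1/2}\le Cr_0^pJ.\tag{11}$$

Take $P_u=\mu_{\tau_j}$ for $2^j\le u<2^{j+1}$. Then (10) and (11) prove the first assertion.

*Point masses.* Put $b_j=\|LB_{S^j}\|_F^2$. Summing (10) over the coordinate vectors gives $\mathbb Eb_j\le Cr2^{2\gamma j}$. If $\gamma\ge1$, the Cauchy–Schwarz and Jensen inequalities and (11) yield

$$\mathbb E\sum_jv(S^j)\,b_{j+1}^{1/(2\gamma)}\le\sum_j\big(\mathbb Ev(S^j)^2\big)^{1/2}(\mathbb Eb_{j+1})^{1/(2\gamma)}\le Cr^{1/(2\gamma)}r_0^pJ.$$

Almost surely, $S^j=[r]$ for all sufficiently negative $j$ and $S^j=\emptyset$ for all large $j$. Fix such a realization for which the sum obeys the last bound.

Let $j(u)$ be the largest $j$ such that $b_i\le u^{2\gamma}$ for all $i\le j$. Put $S(u)=S^{j(u)}$, with $S^\infty=\emptyset$. These sets decrease in $u$ and satisfy $\|LB_{S(u)}\|^2\le u^{2\gamma}$. If $j(u)=j<\infty$, then $u<b_{j+1}^{1/(2\gamma)}$. Therefore

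$$\int_0^\infty v(S(u))\,du\le\sum_jv(S^j)\,b_{j+1}^{1/(2\gamma)},$$

which proves the second assertion. ∎

**Proof of Theorem 1.** Reduce to $D=I$ and $L=z^T$. The function $f(\tau)=z^TR_\tau z$ decreases continuously from $\|z\|^2$ to $0$. Define $\tau(u)$ by $f(\tau(u))=2u^{2\gamma}$ if $2u^{2\gamma}<\|z\|^2$, and put $\tau(u)=0$ otherwise. Let $P_u=\mu_{\tau(u)}$.

The bias condition in (7) holds with $b=2$. This follows from (8) when $\tau(u)>0$, and from $S=\emptyset$ otherwise. For $\tau=\tau(u)>0$, Lemma 4 and (6) give

$$\mathbb E_uv(S)=\tau f(\tau)=F(\tau I)\le V(u)+\tau u^{2\gamma}=V(u)+\tfrac12\tau f(\tau).$$

Thus $\mathbb E_uv(S)\le2V(u)$ for all $u$, and Lemma 3 applies with $a=b=2$.

The bound for nonrandom levels follows from Lemmas 3 and 5 with $r_0=1$, since $q/(2\gamma)=p$. ∎

**Proof of Theorem 2.** The two bounds in $r$ follow from Lemmas 3 and 5 with $r_0=r$.

For the bound in $\kappa$, keep the original coordinates and put $S=S(u)=\{l:u^{2\gamma}D_{ll}<1/4\}$. If $H$ attains $V_D(u)$, then $\|Hz\|\le\|z\|/2$ for every $z$ supported in $S$. The columns of $\Gamma_S^{1/2}$ are such vectors, so

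$$V_D(u)\ge\|(I-H)\Gamma_S^{1/2}\|_F^2\ge v(S)/4.$$

Since $B_S$ is a $W$-orthogonal projection that annihilates the vectors supported in $S$,

$$\|B_S\theta\|^2\le\kappa\sum_{l\notin S}\theta_l^2\le4\kappa u^{2\gamma}\theta^TD\theta.$$

Apply Lemma 3 with $a=4$ and $b=4\kappa$. ∎

In the remaining proofs, $m=r-1$ and the covariates are numbered $0,1,\dots,m$.

**Proof of Theorem 3.** Let $\xi_0,\dots,\xi_m$ be independent and uniform on $[-\sqrt3,\sqrt3]$. For $1\le l\le m$, put

$$X_0=K^{-1/2}\xi_0,\qquad X_l=\xi_l+m^{-1/2}\xi_0,\qquad A_0=Km,\qquad A_l=1.$$

On the plane spanned by $e_0$ and $\sum_{l\ge1}e_l$, the matrix $W$ has trace $2+1/K$ and determinant $1/K$. On the orthogonal complement it is the identity. So $\|W\|\le3$, and the condition number is at most $9K$. Direct inversion gives $\Gamma_{00}=2K$ and $\Gamma_{ll}=1$ for $l\ge1$.

*The minimax risk.* In (3), take $D=\operatorname{diag}(m^{-q},1,\dots,1)$. Use the diagonal matrix $H(u)$ with $H_{00}=\mathbf 1\{u\ge m^p\}$ and $H_{ll}=\mathbf 1\{u\ge1\}$. Since $K\le m^q$,

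$$\lim\mathcal R_n/\psi_n\le2m+3Km^p\le5m.\tag{12}$$

*The signal.* Let $k_*=\lceil K^pN\rceil$ and $a=k_*^{-\gamma}$. Define $\boldsymbol\beta^{(n)}\in\mathbf B$ by

$$\theta_{0k_*}=-\sqrt{Km}\,a,\qquad\theta_{lk_*}=a\quad(l\ge1),$$

with all other coefficients zero. Put $Q_n=mK^p\psi_n$, so that $Kma^2=(1+o(1))Q_n$.

Recall that $\eta\sim\mathcal N(0,\sigma^2\hat G/n)$ given the design, and note that $W_{ll}\ge1$ for $l\ge1$. So with probability tending to one, $\Omega_n$ holds and

$$\sum_{k<k_*}\eta_{lk}^2\ge(1-o(1))K^p\psi_n\quad(l\ge1),\qquad\|\eta_{k_*}\|=o(\psi_n^{1/2}),\tag{13}$$

with deterministic $o(\cdot)$ terms. Work on this event. Suppose that some $\lambda$ gives an error $\mathsf e=\hat\theta-\theta$ with $\|\mathsf e\|^2<Q_n/100$. The normal equations of (2) read

$$(W\mathsf e_k)_l+\lambda_{lk}\hat\theta_{lk}=\eta'_{lk}\quad\text{whenever }\lambda_{lk}<\infty,\tag{14}$$

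where $\eta'=\eta-(\hat G-G)\mathsf e$. Here $\|\eta'-\eta\|=o(\psi_n^{1/2})$, uniformly over such $\lambda$. Let $T=\{l\ge1:\lambda_{lk_*}\le1\}$.

*Case $|T|\ge m/2$.* For $l\in T$ and $k<k_*$, we have $\lambda_{lk}\le1$ and $\hat\theta_{lk}=\mathsf e_{lk}$. By (14), the restriction of $\eta'$ to these indices has norm at most $4\|\mathsf e\|$. Then (13) gives $\|\mathsf e\|^2\ge(1-o(1))Q_n/32$, a contradiction.

*Case $|T|<m/2$.* Consider only the frequency $k_*$, and drop it from the notation. Put

$$\omega=K^{-1/2}\mathsf e_0+m^{-1/2}\sum_{l\ge1}\mathsf e_l.$$

Then $(W\mathsf e)_0=K^{-1/2}\omega$ and $(W\mathsf e)_l=\mathsf e_l+m^{-1/2}\omega$ for $l\ge1$. Since $|\mathsf e_0|<|\theta_0|$, we have $\hat\theta_0<0$, and in particular $\lambda_0<\infty$. Equation (14) gives $\omega\ge K^{1/2}\eta_0'\ge-o(\psi_n^{1/2})$.

Let $s_l=\lambda_l/(1+\lambda_l)$, with $s_l=1$ if $\lambda_l=\infty$. For $l\ge1$,

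$$\mathsf e_l=-s_la+(1-s_l)(\eta_l'-m^{-1/2}\omega)\le-s_la+o(\psi_n^{1/2}).$$

More than half of the $s_l$ exceed $1/2$. Therefore

$$K^{-1/2}\mathsf e_0=\omega-m^{-1/2}\sum_{l\ge1}\mathsf e_l\ge\tfrac14\sqrt m\,a-o(\psi_n^{1/2}).$$

Thus $\mathsf e_0^2\ge(1-o(1))Q_n/16$, again a contradiction.

Hence $\inf_\lambda\|\mathsf e\|^2\ge Q_n/100$ with probability tending to one, and (12) completes the proof. ∎

For Theorem 4 we need a matrix for which every ordering of the rows is bad at many ranks.

**Lemma 6.** *Let $m$ be large and $d=\lfloor m/2\rfloor$. There is an $m\times d$ matrix $U$, with columns $U_j$, that has the following properties.*

*(i) Its smallest singular value is at least $c\sqrt m$.*

*(ii) If $|T|=j\le d$, the submatrix formed by the rows in $T$ and the first $j$ columns is invertible. So there is a unique vector $a(T)$, supported in $T$, with $\langle a(T),U_i\rangle=0$ for $i<j$ and $\langle a(T),U_j\rangle=1$.*

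*(iii) For every chain $T_1\subset\dots\subset T_d$ with $|T_j|=j$, at least $d/4$ indices satisfy $\|a(T_j)\|_1^2\ge cm/\log m$.*

**Proof.** Let $U$ have independent standard normal entries. Property (ii) holds almost surely. Property (i) holds with probability tending to one, because $\mathbb P(s_{\min}(U)\le\sqrt m-\sqrt d-x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Fix a chain. Choose a unit vector $n_j$, depending only on $U_1,\dots,U_{j-1}$, that is supported in $T_j$ and orthogonal to these columns. The variables $g_j=\langle n_j,U_j\rangle$ are independent standard normal, and $a(T_j)=n_j/g_j$.

We have $\mathbb P(\sum_jg_j^2>x)\le2^{d/2}e^{-x/4}$, and there are at most $m^d$ chains. So, with probability tending to one, every chain satisfies $\sum_jg_j^2\le8d\log m$. For each chain, all but at most $d/4$ indices then satisfy $\|a(T_j)\|_2^2\ge1/(32\log m)$.

For $j>\lfloor d/2\rfloor$, the vector $a(T_j)$ lies in the orthogonal complement of the first $\lfloor d/2\rfloor$ columns. This is a uniformly distributed subspace of codimension at least $m/5$. By the theorem of Kashin (1977), with probability tending to one, all vectors in such a subspace satisfy $\|z\|_1\ge c\sqrt m\|z\|_2$. This proves (iii). ∎

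**Proof of Theorem 4.** Every price is at least one, so we may assume that $m$ is large. Let $L=e_0^T$, and take $U$ from Lemma 6. We will choose $\rho\ge2$ large in terms of $U$ and $\gamma$, and then $\epsilon>0$ small. Define $\Gamma=W^{-1}$ by its quadratic form on $\mathbb R\times\mathbb R^m$:

$$(z_0,z)\mapsto\sum_{j=1}^d\rho^{-j}\big(z_0+\rho^{-\gamma j}\langle z,U_j\rangle\big)^2+\epsilon(z_0^2+\|z\|^2).$$

Let $Q(z)$ be its value at $(1,-z)$. Put

$$\Lambda=(m/\log m)^p,\qquad u_j=\Lambda\rho^j,\qquad A_0=\Lambda m\,u_d^{2\gamma},\qquad A_l=m\quad(l\ge1).$$

*The minimax risk.* Let $z(u)$ be the shortest vector with $\langle z(u),U_j\rangle=\rho^{\gamma j}\mathbf 1\{\rho^j\le u\}$ for all $j$. By (i), $\|z(u)\|^2\le Cu^{2\gamma}/m$. Take $H(u)=(0,z(u)^T)$ if $u^{2\gamma}<A_0$, and $H(u)=L$ otherwise. This is feasible for $D=\operatorname{diag}(1/A_0,C/m,\dots,C/m)$, and it gives $J_D\le d+O(\epsilon)$. For small $\epsilon$, Lemma 1 yields

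$$\lim\mathcal R_n/\psi_n\le Cm.\tag{15}$$

We now show that, for large $n$, every nonrandom $M$ has maximal risk at least $c\Lambda m\psi_n$. Put $k_j=\lceil u_jN\rceil$ for $0\le j\le d$. If $M_0\le k_d$, the signal with the single coefficient $\theta_{0k_d}=\sqrt{A_0}\,k_d^{-\gamma}$ already gives this bound. So assume $M_0>k_d$, and let $T_j=\{l\ge1:M_l\le k_j\}$.

For $S=S_{k_j}$, we can write $LB_S=(0,z_j^T)$ with $z_j$ supported in $T_j$. Moreover,

$$v(S)=Q(z_j)=\min\{Q(z):z\text{ supported in }T_j\}.\tag{16}$$

The first equality follows from $\Gamma_SW\Gamma_S=\Gamma_S$. The second follows from $\Gamma\succeq\Gamma_S$, because $\Gamma_S$ vanishes outside $S\times S$.

*Variance.* Since $v(S_k)$ is nonincreasing in $k$, the variance part of (4) is at least

$$\frac{\sigma^2}n\sum_{j=1}^d(k_j-k_{j-1})Q(z_j)\ge(1-o(1))\,\frac{\Lambda\psi_n}2\sum_{j=1}^d\rho^jQ(z_j).$$

Call $j$ *good* if $Q(z_j)\le\rho^{-j}/4$. If at least $d/8$ indices are not good, the required bound holds at $\boldsymbol\beta=0$.

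*Bias.* Otherwise, order $1,\dots,m$ by increasing $M_l$, and let $\bar T_j$ consist of the first $j$ indices. Each $T_j$ is an initial segment of this order. At least $d/8-1$ indices $j<d$ are good and satisfy the inequality in (iii) for the chain $(\bar T_j)$. We claim that each of them satisfies

$$\|z_j\|_1^2\ge c\rho^{2\gamma j}m/\log m.\tag{17}$$

Put $y=\rho^{-\gamma j}z_j$, and write $C_U$ for constants that depend only on $U$ and $\gamma$.

Suppose first that $|T_j|\le j$, so that $y$ is supported in $\bar T_j$. The bound $Q(z_j)\le\rho^{-j}/4$ gives

$$|\langle y,U_j\rangle-1|\le1/2,\qquad|\langle y,U_i\rangle|\le2\rho^{-\gamma}\quad(i<j).$$

By (ii), $\|y-\langle y,U_j\rangle a(\bar T_j)\|_1\le C_U\rho^{-\gamma}$. This proves (17) for large $\rho$.

Suppose next that $|T_j|>j$. By (ii), there is a vector $z'$ supported in $\bar T_{j+1}\subseteq T_j$ with $\langle z',U_i\rangle=\rho^{\gamma i}$ for $i\le j+1$. It satisfies $\|z'\|\le C_U\rho^{\gamma(j+1)}$. By (16), for large $\rho$ and then small $\epsilon$,

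$$Q(z_j)\le Q(z')\le C_U\rho^{-j-2}+\epsilon(1+\|z'\|^2)\le\rho^{-j-1}/4.$$

It follows that $\langle y,U_{j+1}\rangle\ge\rho^\gamma/2$, and so $\|y\|_1\ge\rho^\gamma/C_U$. This again proves (17) for large $\rho$. The choices of $\rho$ and $\epsilon$ do not depend on $M$ or $n$.

Now set $\theta_{lk_j}=k_j^{-\gamma}\operatorname{sign}((z_j)_l)$ for $l\ge1$ and $1\le j\le d$, with all other coefficients zero. This signal lies in $\mathbf B$, because $d\le m$. Its squared norm is $O(\psi_n)$ uniformly in $M$, so Lemma 2 applies. By (17), the bias part of (4) is

$$\sum_jk_j^{-2\gamma}\|z_j\|_1^2\ge c\,d\,\Lambda^{-2\gamma}\frac m{\log m}\,\psi_n=c\,d\Lambda\psi_n.$$

Together with (15), this gives $\mathcal P_1^{\rm fix}(r)\ge c\Lambda$.

*The vector.* Multiply $X_1,\dots,X_m$ by $s$, and divide $A_1,\dots,A_m$ by $s^2$. This replaces $\beta_l$ by $\beta_l/s$ for $l\ge1$. For the target $\beta_0$, neither the minimax risk nor the sum in (4) changes. The minimax risks of the other coefficients are multiplied by $s^{-2}$.

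The minimax risk of the vector is at most the sum of the individual ones. So (15) also holds for the vector when $s$ is large. The loss for the vector is at least the loss for $\beta_0$, and hence $\mathcal P^{\rm fix}(r,\infty)\ge c\Lambda$. ∎
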